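# Fixed-Cardinality Optimization of Component Monotone Functions in Bounded-Degree Graphs: The Optimal Base in the Black-Box Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing exactly $k$ vertices of an $n$-vertex graph of maximum degree $\Delta\ge3$ so as to maximize an objective function $\phi$. For component linear functions, Komusiewicz and Sorge [Discrete Appl. Math., 2015] gave a randomized algorithm with exponential factor $\gamma^{k}$, where $e(\Delta-1)<\gamma\le4.2(\Delta-1)$.

On the positive side, we give a deterministic algorithm with running time $O(\lambda^{k-1}\Delta n+\lambda^k\operatorname{poly}(\Delta,k))\cdot T$. Here $\lambda=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta-2}<e(\Delta-1)$, and $T$ is the time to evaluate $\phi$ and compare its values. For $\Delta=3$, the base drops from about $8.4$ to $4$. The algorithm applies to the strictly larger class of *component monotone* functions.

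On the negative side, no algorithm that accesses $\phi$ only through evaluations achieves a smaller base. This holds unconditionally for every $\Delta\ge3$, even for randomized algorithms and component linear functions.

*Keywords:* fixed-parameter algorithms, subgraph enumeration, representative sets, query complexity

## 1. Introduction

Many tasks in network analysis ask for a prescribed number of vertices that form a subgraph which is as dense, as sparse, or as well separated from the rest as possible. The following problem captures such tasks.

> **Fixed-Cardinality Optimization**
> **Input:** A graph $G=(V,E)$, a function $\phi\colon2^V\to\mathbb Q$, and an integer $k$ with $1\le k\le|V|$.
> **Task:** Maximize $\phi(S)$ over all $S\subseteq V$ with $|S|=k$.

For example, $\phi(S)=|E(G[S])|$ yields Densest $k$-Subgraph. Suppose that $G$ has $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. If solutions must be connected, one can try them all. In the worst case, their number grows exponentially in $k$ with base
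$$\lambda=\lambda_\Delta:=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta-2}},\qquad 2(\Delta-1)\le\lambda<e(\Delta-1).$$
We ask whether disconnected solutions force a larger base when $\phi$ is determined by the connected components in a monotone way. We show that they do not.

*Related Work.* The closest work is the framework of Komusiewicz and Sorge [11]. Their main theorem [11, Theorem 4] concerns component $\chi$-linear functions, which we define in Section 2. It gives running time $O(\gamma^{k-1}(\Delta+k)n)\cdot T$ with one-sided error, where $\gamma$ depends on $\Delta$ and $e(\Delta-1)<\gamma\le4.2(\Delta-1)$. They propose lowering this base as a direction for future work. Komusiewicz and Sommer [9, 10] later improved and implemented algorithms for the connected case.

For graph partitioning objectives, Bonnet et al. [2] use greedy branching, and Shachnai and Zehavi [16] obtain running time $4^{k+o(k)}\Delta^k\operatorname{poly}(n)$. Another baseline is random separation [4] with a biased coin, as used in [12]. If each vertex is kept with probability $1/(\Delta+1)$, then a fixed solution is kept and all its neighbors are discarded with probability at least $\lambda_{\Delta+2}^{-k}$.

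Our algorithm builds on the separating collections of Fomin et al. [8] and on the hashing and splitting of Naor et al. [13]. From Nederlof [14] we take the idea of updating a table of representative sets only a few blocks at a time.

*Our Results.* Theorem 1 lowers the base in the main theorem of [11] to $\lambda$, removes the randomness, and weakens the assumption on $\phi$ to component monotonicity (Definition 1). The running time is
$$O\big(\lambda^{k-1}\Delta n+\lambda^k\operatorname{poly}(\Delta,k)\big)\cdot T.$$
This is an exponential improvement for every fixed $\Delta\ge 3$; see Table 1. The polynomial in the second term is large, so the bound of [11] can still be smaller when both $n$ and $k$ are small.

**Table 1.** Rounded bases of the exponential running time factor.

| $\Delta$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| Komusiewicz and Sorge (randomized) | 8.4 | 11.3 | 14.4 | 17.5 | 29.8 |
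| Biased random separation (randomized) | 9.5 | 12.2 | 14.9 | 17.7 | 28.5 |
| Theorem 1 (deterministic) | **4** | **6.75** | **9.5** | **12.2** | **23.1** |

Theorem 3 shows that $\lambda$ is the optimal base when $\phi$ is a black box. The worst-case number of evaluations made by our algorithm is even optimal up to a constant factor once $n$ exceeds a polynomial in $\Delta$ and $k$. These lower bounds do not apply to individual problems such as Densest $k$-Subgraph.

For functions that are additive over components and take small nonnegative integer values, we give a second, simpler algorithm (Theorem 2). It counts the solutions of each value and needs no degree bound. It spends polynomial time per connected set of at most $k$ vertices.

## 2. Preliminaries

Graphs are simple, undirected, and given by adjacency lists. We write $[u]=\{1,\dots,u\}$. For $S\subseteq V$, let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$, and let $N[S]=S\cup N(S)$. A nonempty set $S$ is *connected* if $G[S]$ is connected. The *components* of $S$ are the vertex sets of the components of $G[S]$. Two sets $A,B$ are *apart* if $A\cap N[B]=\emptyset$. We denote the number of connected $s$-sets by $c_s(G)$ and put $c_{\le k}(G)=\sum_{s\le k}c_s(G)$.

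The *value* of $S$ is $\phi(S)$. We let $T\ge1$ bound the time to evaluate $\phi$ on at most $k$ vertices and to compare two such values. Unless stated otherwise, hidden constants are independent of $\Delta$.

In [11], $\phi$ is called *component $\chi$-linear* if $\chi$ is nondecreasing in both arguments and

- $\phi(S)\le\chi(\phi(C),\phi(S\setminus C))$ for every set $S$ and every component $C$ of $S$, and
- $\phi(A\cup B)\ge\chi(\phi(A),\phi(B))$ for all disjoint $A$ and $B$.

We need only the following exchange property.

**Definition 1.** A function $\phi$ is *component monotone* if, whenever $A$ and $A'$ have the same size and are both apart from $B$,
$$\phi(A')\ge\phi(A)\quad\text{implies}\quad\phi(A'\cup B)\ge\phi(A\cup B).$$

This property is inherited by induced subgraphs.

**Lemma 1.** *Suppose that $\chi$ is nondecreasing in its second argument and that $\phi(S)=\chi(\phi(C),\phi(S\setminus C))$ for every $S$ and every component $C$ of $S$. Then $\phi$ is component monotone. In particular, component $\chi$-linear functions are component monotone.*

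*Proof.* We use induction on the number of components of $B$. The case $B=\emptyset$ is trivial. A component $C$ of $B$ is also a component of $A\cup B$ and of $A'\cup B$. By induction, $\phi(A'\cup(B\setminus C))\ge\phi(A\cup(B\setminus C))$. Now apply $\chi(\phi(C),\cdot)$ to both sides. For a component $\chi$-linear function, the two defining inequalities give the required equality. ∎

An algorithm *handles* a family of $s$-sets if it returns an $s$-set whose value is at least that of every member. The returned set need not belong to the family. If the family is empty, the algorithm may return any $s$-set or nothing.

## 3. A Deterministic Algorithm for Component Monotone Functions

We first confine the search to sets whose components meet a small vertex set (Section 3.1). After constructing suitable set families (Section 3.2), we give two procedures that are faster than enumeration (Section 3.3). One joins two parts of a solution, and the other assembles small components. Together they treat all solutions except those in which one component contains almost all vertices. For these, a recursion has only polynomial overhead (Section 3.4).

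### 3.1. Counting and Anchoring Connected Graphs

The following count goes back to Fisher and Essam [7]. A proof is in Appendix A.

**Lemma 2.** *In a graph of maximum degree at most $\Delta$, every vertex lies in at most*
$$r_s:=\frac{\Delta}{(\Delta-2)s+2}\binom{(\Delta-1)s}{s-1}=\Theta\big(\lambda^{s-1}s^{-3/2}\big)$$
*connected $s$-sets. Equality holds in $\Delta$-regular graphs of girth greater than $s$.*

Thus $c_s(G)\le nr_s/s$. Using $\lambda\ge4$ and $k/s\le k-s+1$, summation over $s$ gives
$$c_{\le k}(G)=O\big(\lambda^{k-1}k^{-5/2}n\big).\tag{1}$$

For $R\subseteq V$, call a set *$R$-anchored* if each of its components meets $R$. The next lemma uses a greedy exchange argument of the kind found in [2].

**Lemma 3.** *Given the list of all connected sets of size at most $k$ that meet $R$, together with their values, one can compute a set $R'$ with $|R'|\le(\Delta+1)k^3$ and the following property. For every $R$-anchored $k$-set, there is an $R'$-anchored $k$-set of at least the same value. This takes $O(\Delta k^2)\cdot T$ time per list member and no further evaluations.*

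*Proof.* For each $s\le k$, repeatedly pick a listed $s$-set of maximum value among those disjoint from the $s$-sets picked before. Stop after $(\Delta+1)k$ picks or when no set is available. Let $R'$ be the union of all picked sets. The size bound follows, and so does the time bound, since each pick needs one pass over the listed $s$-sets.

Let $S$ be a $k$-set each of whose components meets $R\cup R'$. Suppose that a component $C$ misses $R'$. Then $C$ is listed and remained available throughout. Hence we picked $(\Delta+1)k$ disjoint connected sets of size $|C|$, each of value at least $\phi(C)$. As $|N[S\setminus C]|<(\Delta+1)k$, one of them is apart from $S\setminus C$. Replacing $C$ by this set does not decrease the value, and it decreases the number of components that miss $R'$. Repeat until no such component remains. ∎

**Preprocessing.** We write $K$ for the cardinality in the original instance, since $k\le K$ will vary in the recursion. The connected sets of size at most $K$ can be enumerated with delay $O(K+\Delta)$ [10]. We evaluate each of them once and apply Lemma 3 with $R=V$. By (1), this takes $O(\lambda^{K-1}\Delta n)\cdot T$ time.

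We then delete all vertices at distance at least $K$ from $R'$, which preserves all $R'$-anchored $K$-sets. The remaining vertices are renamed $1,\dots,M$, where $M\le|R'|\Delta^K$. In particular, $\log M\le\operatorname{poly}(\Delta,K)$.

For the rest of Section 3, $O^*$ hides a factor $\operatorname{poly}(\Delta,K)\cdot T$. The graph $G$ will be the preprocessed graph minus a list of at most $(\Delta+1)K$ deleted vertices. In any induced subgraph with an $O^*(1)$-time membership test, the connected sets of size at most $k$ containing a given vertex can be listed in $O^*(1)$ time per set. To do so, extend the sets one vertex at a time and remove duplicates by sorting.

### 3.2. Separating a Set from the Neighborhood of Another

Put $\theta=15/16$, and define $d$, $\rho$, and $\eta$ as follows.

- If $\Delta\le600$, let $d=\Delta+1$, $\rho=\theta d$, and $\eta=1$.
- If $\Delta>600$, let $d=401$, $\rho=100$, and $\eta=em$, where $m=\lceil\Delta/200\rceil$.

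Then $d$ and $\rho$ range over a fixed finite set, and
$$4\le d\le\Delta+1,\qquad(1-1/\rho)^{-d}\le\rho,\qquad\rho\le\eta\rho\le\theta\lambda.\tag{2}$$
Indeed, in the first case $(1-\frac{16}{15d})^d\ge(11/15)^4>4/15\ge1/\rho$ and $d\le2(\Delta-1)\le\lambda$. In the second case $0.99^{401}>0.01$ and $\eta\rho\le1.36\Delta+272\le\frac{15}{8}(\Delta-1)\le\theta\lambda$.

We use the following standard hash families. For every $u\ge1$, there are $\operatorname{poly}(u,\log M)$ efficiently computable functions $[M]\to[u]$ such that any two distinct arguments collide under at most a fraction $2/u$ of them. Appendix B recalls the construction.

Our first tool reduces the relevant part of a neighborhood to a constant number of vertices per solution vertex. Hashing plays a similar role in constructions of cover-free families [3].

**Lemma 4.** *For $1\le p\le k$, there is a family of $\operatorname{poly}(\Delta,K)$ maps $\tau$, each assigning to every $p$-set $A$ a set $\tau(A)\supseteq A$, called its window, such that:*

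1. *each map has at most $\eta^p$ windows, and their descriptions can be listed in $O^*(\eta^p)$ time;*
2. *for every $p$-set $A$ and $v\notin A$, at most a fraction $(d-1)/\Delta$ of the maps satisfy $v\in\tau(A)$.*

*Computing the description of $\tau(A)$ and testing membership in a window take $O^*(1)$ time.*

*Proof.* If $\Delta\le600$, use the single map $\tau(A)=V$. Otherwise, for each hash function $g\colon[M]\to[pm]$, let $\tau(A)=\{v\in V: g(v)\in g(A)\}$, described by $g(A)$. There are at most $\sum_{i\le p}\binom{pm}{i}\le(em)^p$ descriptions. By the union bound, the fraction in the second statement is at most $p\cdot2/(pm)\le400/\Delta$. ∎

We identify windows with their descriptions. Next, we split the universe into blocks as in [13]. Let
$$b=\lceil\sqrt k\rceil,\qquad w=db,\qquad u=(dk)^2.$$
A *layout* consists of a hash function $h\colon[M]\to[u]$ and a partition of $[u]$ into consecutive, possibly empty intervals $I_1,\dots,I_b$. Given a layout and a vertex set $Y$, write $Y^i=h(Y)\cap I_i$. The layout *spreads* $Y$ if $h$ is injective on $Y$ and $|Y^i|\le w$ for all $i$.

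There are $O^*((2k)^{O(\sqrt k)})$ layouts, and every set $Y$ with $|Y|\le dk$ is spread by one of them. Indeed, the average number of colliding pairs in $Y$ is at most $\binom{dk}{2}\cdot2/u<1$, and suitable intervals exist because $bw\ge dk$.

Within a block we use separating collections in the sense of Fomin et al. [8]. Appendix B proves the version we need.

**Lemma 5.** *For $0\le p,x\le w$, one can construct in $(2k)^{O(\sqrt k)}$ time a family $\mathcal F(p,x)$ of subsets of $[u]$ such that:*

1. *for all disjoint $A,X\subseteq[u]$ with $|A|=p$ and $|X|=x$, some member contains $A$ and is disjoint from $X$;*
2. *$|\mathcal F(p,x)|\le4u\rho^{p+x/d}$;*
3. *each $p$-set is contained in at most $10u\rho^{x/d}$ members, and each $x$-set is disjoint from at most $10u\rho^p$ members.*

### 3.3. Combining Solutions from Different Connected Graphs

We first combine two lists without examining all pairs.

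**Lemma 6.** *Let $p,q\ge1$ and $p+q=k$. Given lists $\mathcal A$ of $p$-sets and $\mathcal B$ of $q$-sets, the family of all unions $A\cup B$ with $A\in\mathcal A$ and $B\in\mathcal B$ apart can be handled in time*
$$O^*\Big(\big(|\mathcal A|(\theta\lambda)^q+|\mathcal B|(\theta\lambda)^p\big)(2k)^{O(\sqrt k)}\Big).$$

*Proof.* Assume that both lists are nonempty. We iterate over all maps $\tau$ of Lemma 4 for size $p$, all windows $W$ of $\tau$, all layouts, and all integers $0\le p_i,x_i\le w$, $i\in[b]$, with $\sum_ip_i=p$ and $\sum_ix_i\le dq$. For each choice, we start an empty search tree with keys $(F_1,\dots,F_b)\in\prod_i\mathcal F(p_i,x_i)$ and perform two steps.

1. Consider each $A\in\mathcal A$ with $\tau(A)=W$ and $|A^i|=p_i$ for all $i$. Offer $A$ to every key with $A^i\subseteq F_i$ for all $i$. Each key retains an offered set of maximum value.
2. Consider each $B\in\mathcal B$ for which $X=N[B]\cap W$ satisfies $|X^i|=x_i$ for all $i$. Look up every key with $F_i\cap X^i=\emptyset$ for all $i$. If it holds a set $A'$, evaluate $A'\cup B$.

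We return a best set evaluated in Step 2. In that step $h(A')\cap h(X)=\emptyset$ and $A'\subseteq W$. So $A'$ is apart from $B$, and $A'\cup B$ is a $k$-set.

*Correctness.* Let $A\in\mathcal A$ and $B\in\mathcal B$ be apart. By Lemma 4 and (2), the average of $|N[B]\cap\tau(A)|$ over all $\tau$ is at most $(\Delta+1)q(d-1)/\Delta\le dq$. Fix a map that attains at most this average. Put $W=\tau(A)$ and $X=N[B]\cap W$. Since $|A\cup X|\le dk$, some layout spreads $A\cup X$. Take $p_i=|A^i|$ and $x_i=|X^i|$.

By Lemma 5(1), some key satisfies $A^i\subseteq F_i$ and $F_i\cap X^i=\emptyset$ for all $i$. It holds a set $A'$ with $\phi(A')\ge\phi(A)$, and it is looked up for $B$. Component monotonicity gives $\phi(A'\cup B)\ge\phi(A\cup B)$.

*Running time.* There are $O^*((2k)^{O(\sqrt k)})$ choices of $\tau$, the layout, and the numbers $p_i,x_i$. Fix one, and sort $\mathcal A$ by window. By Lemma 5(3), each $A$ is offered to at most $(10u)^b\rho^q$ keys, in one window only. Each $B$ causes at most $(10u)^b\rho^p$ lookups in each of at most $\eta^p$ windows. The keys are generated by scanning the $b$ families, each of size $2^{O(\sqrt k)}$, and forming a Cartesian product. The bound now follows from (2). ∎

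For small components, we store partial solutions under keys of the same kind. Adding a small component changes the stored set in few blocks, so only a few coordinates of its key need to change. This is the idea we take from [14]. The neighborhood of the component may meet all blocks, and we account for it afterwards, one block at a time.

**Lemma 7.** *Let $1\le s\le k$, let $L=\lfloor k^{1/4}\rfloor$, and let $|R|\le(\Delta+1)k^3$. The $R$-anchored $s$-sets all of whose components have size at most $L$ can be handled in time $O^*\big((\theta\lambda)^s(2k)^{O(k^{3/4})}\big)$.*

*Proof.* We run the following dynamic program for every map $\tau$ of Lemma 4 for size $s$, every window $W$ of $\tau$, and every layout.

Let $W'$ consist of the vertices of $W$ with at most $dk$ neighbors in $W$. Let $\mathcal C$ be the list of connected subsets of $W'$ that meet $R$ and have size at most $L$. By Lemma 2 with degree bound $dk$, we have $|\mathcal C|\le|R|(2k)^{O(L)}$.

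A *state* is a tuple $((p_i,x_i,F_i))_{i\in[b]}$ with $0\le p_i,x_i\le w$, $F_i\in\mathcal F(p_i,x_i)$, and
$$\sum_ip_i\le s,\qquad\sum_i(p_i+x_i/d)\le s+L.\tag{3}$$
A set $A\subseteq W$ *fits* the state if $|A|=\sum_ip_i$ and, for all $i$, $|A^i|=p_i$ and $A^i\subseteq F_i$. Each state holds a set of maximum value among the fitting sets offered to it so far, if there is one.

Initially, we offer $\emptyset$ to all states that it fits. We then perform $s(b+1)$ rounds. In a round, consider each state that holds a set $A$ at the start of the round, and each $C\in\mathcal C\cup\{\emptyset\}$. Offer $A\cup C$ to all states that it fits and that differ from the considered state in at most $L$ of the $b$ coordinates. We return a best $s$-set held in any run.

*Running time.* By Lemma 5(2) and (3), there are at most $(w+1)^{2b}(4u)^b\rho^{s+L}$ states. Each coordinate has $2^{O(\sqrt k)}$ possible values. Thus, from a given state, at most $2^{O(k^{3/4})}$ states are reached by changing at most $L$ coordinates. One run therefore takes $O^*(\rho^s(2k)^{O(k^{3/4})})$ time. There are $O^*(\eta^s(2k)^{O(\sqrt k)})$ runs, and $\eta\rho\le\theta\lambda$.

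*Correctness.* Let $S$ be an $R$-anchored $s$-set with components $C_1,\dots,C_r$ of size at most $L$. Each $N(C_j)$ is disjoint from $S$ and has size at most $\Delta|C_j|$. By averaging with Lemma 4, some window $W=\tau(S)$ satisfies
$$\sum_j|N[C_j]\cap W|\le s+\Delta s\cdot\frac{d-1}{\Delta}=ds.$$
In particular, $S\subseteq W'$, so every $C_j$ belongs to $\mathcal C$.

Order the components so that the ratios $|N[C_j]\cap W|/|C_j|$ are nonincreasing. For $0\le t\le r$, put
$$S_t=C_1\cup\dots\cup C_t,\qquad X_t=N[S\setminus S_t]\cap W.$$
The size-weighted average of these ratios over any nonempty suffix is at most their overall weighted average. Hence
$$|X_t|\le d(s-|S_t|).\tag{4}$$
Fix a layout that spreads $X_0$. Note that $X_0$ contains $S$ and all $X_t$. Moreover, $C_{t+1}\subseteq X_t$ and $X_{t+1}\subseteq X_t\setminus C_{t+1}$.

Call a state *$t$-good* if $p_i=|S_t^i|$ and $F_i\cap X_t^i=\emptyset$ for all $i$, and it holds a set of value at least $\phi(S_t)$. A $t$-good state stays $t$-good in later rounds. The set $A$ that it holds satisfies
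$$A\subseteq W,\quad|A|=|S_t|,\quad|A^i|=|S_t^i|\ \text{ for all }i,\quad h(A)\cap h(X_t)=\emptyset,\quad\phi(A)\ge\phi(S_t).\tag{5}$$

We claim that after $t(b+1)$ rounds there is a $t$-good state with $x_i=|X_t^i|$ for all $i$. For $t=0$, this follows from Lemma 5(1) and (4).

Suppose the claim holds for some $t<r$, and let $A$ be the set held by that state. By (5), $A\subseteq W\setminus X_t$, so $A$ is apart from $C=C_{t+1}$. Thus $\phi(A\cup C)\ge\phi(S_{t+1})$. Furthermore, $h(A)$, $h(C)$, and $h(X_{t+1})$ are pairwise disjoint. Therefore $A\cup C$ satisfies (5) for $t+1$.

For any set $A'$ satisfying (5) for $t+1$, Lemma 5(1) lets us *refresh coordinate $i$ for $A'$*. This means replacing the coordinate by a triple $(|S_{t+1}^i|,|X_{t+1}^i|,F)$, where $F\in\mathcal F(|S_{t+1}^i|,|X_{t+1}^i|)$ contains $(A')^i$ and is disjoint from $X_{t+1}^i$.

First, refresh for $A\cup C$ the at most $L$ coordinates with $C^i\ne\emptyset$. Every other coordinate already has $p_i=|S_{t+1}^i|$, and its set $F_i$ is disjoint from $X_{t+1}^i\subseteq X_t^i$. So $A\cup C$ fits the resulting tuple, which is $(t+1)$-good after one round.

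In the following $b$ rounds, refresh the coordinates $1,\dots,b$ in turn, each time for the set held by the current $(t+1)$-good state. The algorithm makes these moves by adding the empty set, and each of them yields a $(t+1)$-good state.

All tuples used here have $p_i=|S_{t+1}^i|\le w$ and $x_i\le|X_t^i|\le w$. By (4),
$$\sum_i(p_i+x_i/d)\le|S_{t+1}|+s-|S_t|\le s+L,$$
so they are indeed states. This proves the claim. For $t=r\le s$, it provides an $s$-set of value at least $\phi(S)$. ∎

### 3.4. The Complete Algorithm

**Theorem 1.** *Let $(G,\phi,k)$ be an instance of* Fixed-Cardinality Optimization *such that*

1. *$G$ has $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$,*
2. *$\phi$ is component monotone, and*
3. *values of sets of size at most $k$ can be computed and compared in time $T$.*

*Then an optimal set can be found deterministically in time*
$$O\big(\lambda^{k-1}\Delta n+\lambda^k\operatorname{poly}(\Delta,k)\big)\cdot T,$$
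*using at most $c_{\le k}(G)+\lambda^k\operatorname{poly}(\Delta,k)$ evaluations of $\phi$.*

*Proof.* The preprocessing of Section 3.1 accounts for the first term of both bounds. As before, let $K$ denote the original cardinality. It remains to describe a procedure $\mathrm{Solve}(G,k,R)$ that handles the $R$-anchored $k$-sets, where $k\le K$ and $|R|\le(\Delta+1)K^3$.

If $k=0$, return $\emptyset$. Otherwise, apply Lemma 3 in $O^*(\lambda^k)$ time and replace $R$ by $R'$. Now $|R|\le(\Delta+1)k^3$. Since $\Delta+1\le\lambda$, Lemma 2 shows that $O(k^3\lambda^s)$ connected $s$-sets meet $R$. Consequently, for $p\le k$ and $t\ge1$, there are at most
$$\lambda^p(2k)^{O(t)}\tag{6}$$
$R$-anchored $p$-sets with at most $t$ components. They can be listed within this bound, up to an $O^*(1)$ factor, by choosing first the component sizes and then the components.

Put $j_0=k^{5/6}/3$. We return a best $k$-set produced by the following steps.

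- **(A)** For each $s$ with $k^{4/5}\le s\le k$ and each $R$-anchored $(k-s)$-set $P$ with at most $k^{3/4}$ components, apply Lemma 7 to $G-N[P]$ with size $s$ and anchors $R\setminus N[P]$. Add $P$ to the result.
- **(B)** For all $p,q\ge j_0$ with $p+q=k$, apply Lemma 6 to the lists of $R$-anchored $p$-sets and $q$-sets with at most $2k^{4/5}$ components.
- **(C)** For each $j$ with $0\le j<j_0$ and each connected $(k-j)$-set $C$ that meets $R$, call $\mathrm{Solve}(G-N[C],j,R\setminus N[C])$. Add $C$ to the result.

*Correctness.* We use induction on $k$. Let $S$ be an $R$-anchored $k$-set. Let $P$ be the union of its components of size greater than $\lfloor k^{1/4}\rfloor$; there are at most $k^{3/4}$ of them.

If $|S\setminus P|\ge k^{4/5}$, then Step (A) finds a set apart from $P$ that has the size of $S\setminus P$ and at least its value. By component monotonicity, its union with $P$ has value at least $\phi(S)$.

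Otherwise, $S$ has at most $k^{3/4}+k^{4/5}\le2k^{4/5}$ components. Let $C$ be a largest one. If $|S\setminus C|<j_0$, then Step (C) succeeds by induction and component monotonicity.

So assume $|S\setminus C|\ge j_0$. We split the components into two groups, each with at least $j_0$ vertices. If $|C|\ge j_0$, take $C$ and $S\setminus C$. If not, collect components until their total size first reaches $j_0$. This total is less than $2j_0$, which leaves at least $k-2j_0\ge j_0$ vertices. In both cases the two groups occur in the lists of Step (B), and Lemma 6 applies.

*Running time.* By (6) and Lemmas 7 and 6, Steps (A) and (B) take time
$$O^*\Big(\lambda^k\,\theta^{k^{4/5}}(2k)^{O(k^{3/4})}\Big)\qquad\text{and}\qquad O^*\Big(\lambda^k\,\theta^{k^{5/6}/3}(2k)^{O(k^{4/5})}\Big),$$
respectively. Since $\theta<1$ and $3/4<4/5<5/6$, both are $O^*(\lambda^k)$. Hence a call takes time at most $\Pi\lambda^k$ outside its recursive calls, where $\Pi=\operatorname{poly}(\Delta,K)\cdot T$ is the same for all calls.

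For each $j<j_0$, Step (C) makes $O(k^3\lambda^{k-j})$ calls with cardinality $j$. By induction, the total time is at most $f(k)\,\Pi\lambda^k$, where
$$f(0)=1,\qquad f(k)=ak^4f\big(\lfloor k^{5/6}/3\rfloor\big)$$
for a sufficiently large absolute constant $a$. Starting from $K$, this recurrence has at most $1+\log_3K$ levels, and its argument at level $i$ is at most $K^{(5/6)^i}$. Therefore
$$f(K)\le a^{1+\log_3K}\,K^{4\sum_{i\ge0}(5/6)^i}=a^{1+\log_3K}K^{24}=\operatorname{poly}(K).$$
The same calculation without the factor $T$ bounds the number of evaluations. ∎

### 3.5. Concrete Examples of Component Monotone Functions

Call $\phi$ *additive* if $\phi(A\cup B)=\phi(A)+\phi(B)$ whenever $A$ and $B$ are apart. Additive functions are component monotone. One example is the independence number of $G[S]$, which is not component $\chi$-linear for any $\chi$ [11, Section 3.3]. Our class is thus strictly larger than that of [11].

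Every linear combination of the number of edges inside $S$ and the number of edges leaving $S$ is additive, and this remains true with arbitrary edge weights. Theorem 1 therefore covers all fixed-cardinality graph partitioning problems [2, 16]. Finally, if $\phi$ is component monotone, then so is $-\phi$, so minimization is covered as well.

## 4. Application to Additive Functions and Dense Subgraphs

Additive functions with small integer values admit a simpler algorithm. Its starting point is the classical fact that the logarithm of a multiplicative graph polynomial is a sum over connected subgraphs [17]. Patel and Regts [15, Theorem 2.1] use this fact to compute coefficients; for polynomials of the kind below, their bound has base $4e\Delta$. We avoid exponential work per connected set by a Möbius transform restricted to connected sets, in the spirit of [1].

**Theorem 2.** *Let $G$ be any graph, and let $\phi$ be additive with values in $\{0,\dots,Q\}$ on sets of size at most $k$. The number of $k$-sets of each value can be computed deterministically in $c_{\le k}(G)\cdot\operatorname{poly}(k,Q,\log n)\cdot T$ time.*

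*Proof.* We compute in $\mathbb Q[x,y]/(x^{k+1})$. For $F\subseteq U\subseteq V$, define
$$Z(U)=\sum_{S\subseteq U,\ |S|\le k}x^{|S|}y^{\phi(S)},\qquad\Lambda(U)=\log Z(U),\qquad g(U,F)=\sum_{D\subseteq F}(-1)^{|D|}\Lambda(U\setminus D).$$
The desired numbers are coefficients of $Z(V)$. We need two facts.

(a) If $F=\emptyset$, then $g(U,F)$ is the sum of $\Lambda(C)$ over the components $C$ of $U$. If $F\ne\emptyset$ lies in one component $C$, then $g(U,F)=g(C,F)$. Otherwise $g(U,F)=0$. Indeed, additivity gives $\Lambda(U\setminus D)=\sum_C\Lambda(C\setminus D)$, and the terms belonging to $C$ cancel in the alternating sum unless $F\subseteq C$.

(b) The polynomial $g(U,U)$ is divisible by $x^{|U|}$. To see this, replace $x^{|S|}$ by $\prod_{v\in S}x_v$ and truncate at total degree $k$. Then $\Lambda(U\setminus D)$ arises from $\Lambda(U)$ by setting $x_v=0$ for $v\in D$. Every monomial that misses some $x_v$ with $v\in U$ therefore cancels.

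Möbius inversion gives $\Lambda(V)=\sum_{U\subseteq V}g(U,U)$. By (a) and (b), only connected sets of size at most $k$ contribute.

Fix an order of $V$. For a connected set $C=\{v_1<\dots<v_s\}$, put $F_i=\{v_1,\dots,v_i\}$. We compute $g(C,F_i)$ for $0\le i\le s$, treating the sets $C$ in order of increasing size $s\le k$. Grouping the nonempty sets $D$ by their largest element yields
$$g(C,F_i)=\Lambda(C)-\sum_{j=1}^{i}g(C\setminus\{v_j\},F_{j-1}).\tag{7}$$
If $F_{j-1}$ lies in a component of $C\setminus\{v_j\}$, then it is an initial segment of that component. By (a), all terms of the sum are thus available from smaller connected sets.

By (b), equation (7) for $i=s$ determines $\Lambda(C)$ modulo $x^s$. Exponentiation gives $Z(C)$ modulo $x^s$, and the only missing term is $x^sy^{\phi(C)}$. So one evaluation yields $Z(C)$, hence $\Lambda(C)$, and hence all values (7). At the end we compute $Z(V)=\exp\Lambda(V)$.

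All polynomials have degree at most $kQ$ in $y$, and their coefficients have $\operatorname{poly}(k,\log n)$ bits. To list the connected sets, extend each connected set of size less than $k$ along every incident edge and remove duplicates. Each set is produced $O(k^2)$ times, so the time bound follows. ∎

The $\mu$-Clique problem asks for a set of at least $k$ vertices inducing a graph of edge density at least $\mu$. It suffices to consider sets of size exactly $k$, and a solution can exist only if $k\le\Delta/\mu+1$ [11, Section 2 and Lemma 4]. Theorem 2 and (1) therefore give the following deterministic counterparts of the randomized algorithms in [11].

**Corollary 1.** *On graphs of maximum degree at most $\Delta$, where $\Delta\ge3$,* Densest $k$-Subgraph *can be solved deterministically in $\lambda^{k-1}n\operatorname{poly}(k,\log n)$ time. For fixed $0<\mu\le1$, $\mu$-*Clique *can be solved deterministically on these graphs in $\lambda^{\Delta/\mu}n\operatorname{poly}(\Delta,\log n)$ time.*

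## 5. Hardness Results

A *black-box algorithm* knows $G$, $k$, and $\chi$, but learns about $\phi$ only by evaluating it. We allow evaluations on sets of any size.

**Theorem 3.** *Let $\chi(a,b)=\max\{a,b,\lfloor a\rfloor+\lfloor b\rfloor\}$, and fix $0\le\varepsilon<1/2$. Consider a black-box algorithm that, for every component $\chi$-linear function, determines the optimal value with probability at least $1-\varepsilon$.*

1. *For every $G$ and $k$, it makes at least $(1-2\varepsilon)c_k(G)$ evaluations in the worst case.*
2. *For all $\Delta\ge3$ and $k$, it makes $\Omega(\lambda^{k-1}k^{-5/2}n)$ evaluations in the worst case on infinitely many $\Delta$-regular graphs.*
3. *For fixed $\Delta\ge3$ and $0<\beta<\lambda$, its number of evaluations is not bounded by $\beta^k\operatorname{poly}(n)$, even on trees of maximum degree at most $\Delta$.*

*Proof.* (1) Assume $c_k(G)>0$. Let $\phi_0(S)=|S|$. For a connected $k$-set $X$, let $\phi_X$ agree with $\phi_0$ except that $\phi_X(X)=k+1/2$.

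Each of these functions $\phi$ is component $\chi$-linear. Clearly $\chi$ is nondecreasing. Since $\phi$ is monotone under inclusion and $\lfloor\phi(S)\rfloor=|S|$, we have $\phi(A\cup B)\ge\chi(\phi(A),\phi(B))$ for disjoint $A,B$. For a component $C$ of $S$, we have $\chi(\phi(C),\phi(S\setminus C))\ge\max\{\phi(C),|S|\}$. This is at least $\phi(S)$, because $\phi(S)>|S|$ only if $S=X=C$.

Suppose the algorithm makes at most $q$ evaluations. On input $\phi_0$, some connected $k$-set $X$ is evaluated with probability at most $q/c_k(G)$. With the same random choices, the runs on $\phi_0$ and $\phi_X$ coincide unless $X$ is evaluated. So on $\phi_X$ the algorithm gives the wrong answer $k$ with probability at least $1-\varepsilon-q/c_k(G)$. This must be at most $\varepsilon$, which gives the claim.

(2) There are $\Delta$-regular graphs of arbitrarily large girth [6]. Those of girth greater than $k$ have $c_k(G)=nr_k/k$ by Lemma 2.

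(3) Take a path on $t$ vertices, and join each of them to the root of its own complete $(\Delta-1)$-ary tree of depth $\ell$. The resulting tree $G$ has maximum degree at most $\Delta$. Each attached tree has
$$a_\ell=\frac1{(\Delta-2)\ell+1}\binom{(\Delta-1)\ell}{\ell}$$
connected $\ell$-sets containing its root; see Appendix A. Hence $c_k(G)\ge a_\ell^{\,t}$ for $k=t(\ell+1)$.

Since $a_\ell^{1/(\ell+1)}\to\lambda$, we can fix $\ell$ with $a_\ell^{1/(\ell+1)}>\beta$. As $t$ grows, $n$ is linear in $k$, while $c_k(G)/\beta^k$ grows exponentially. Now apply the first statement. ∎

By (1) and Theorems 1 and 3, the worst-case number of evaluations needed is $\Theta(\lambda^{k-1}k^{-5/2}n)$ on the graphs in the second statement, once $n$ exceeds a suitable polynomial in $\Delta$ and $k$.

## 6. Outlook

The base $\lambda$ is optimal for black-box algorithms, so any further reduction has to exploit the particular objective function. Three questions remain for the general problem. Both of our algorithms use exponential space; can base $\lambda$ be reached in polynomial space? Can the additive term in Theorem 1 be removed, or at least made small enough for an implementation? Finally, can every component monotone function be maximized in $c_{\le k}(G)\cdot\operatorname{poly}(n)\cdot T$ time on every graph, as is the case for additive functions with small integer values?

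## Appendix A. The Number of Connected Sets

*Proof of Lemma 2.* The subtrees containing the root of the infinite $(\Delta-1)$-ary tree have a generating function $B$ satisfying $B=x(1+B)^{\Delta-1}$. For the infinite $\Delta$-regular tree, the generating function is $x(1+B)^\Delta$. By Lagrange inversion, the coefficients of these series are the numbers $a_\ell$ of Section 5 and $r_s$, respectively.

Stirling's formula gives $\binom{(\Delta-1)s}{s}=\Theta(\lambda^s/\sqrt s)$ uniformly for $\Delta\ge3$ and $s\ge1$; see [11, Proposition 1]. Moreover,
$$\binom{(\Delta-1)s}{s-1}=\frac{s}{(\Delta-2)s+1}\binom{(\Delta-1)s}{s}.$$
Since $\lambda=\Theta(\Delta)$, the estimate for $r_s$ follows.

The nonbacktracking walks from a vertex $v$ form a rooted subtree of the infinite $\Delta$-regular tree. For each connected $s$-set containing $v$, choose a spanning tree. Its paths from $v$ form an $s$-node rooted subtree of the tree of walks, and their endpoints recover the set. This map is injective, which proves the upper bound.

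If $G$ is $\Delta$-regular, the tree of walks is the whole regular tree. If also the girth exceeds $s$, then the walks in an $s$-node rooted subtree have distinct endpoints, and every connected $s$-set has exactly one spanning tree. The map is then a bijection. ∎

## Appendix B. Hash Functions and Separating Families

*Hash functions.* Let $\ell=\lceil\log_2(M+1)\rceil$, and let $\pi$ be a prime with $u\ell\le\pi\le2u\ell$. For $v\in[M]$, let $P_v$ be the polynomial over $\mathbb F_\pi$ whose coefficients are the $\ell$ bits of $v$. For $a,c,c'\in\mathbb F_\pi$ with $c\ne0$, use the function
$$v\mapsto1+\big(\big((cP_v(a)+c')\bmod\pi\big)\bmod u\big).$$
For $v\ne v'$, we have $P_v(a)=P_{v'}(a)$ for at most a fraction $\ell/\pi\le1/u$ of all $a$. For every other $a$, the two arguments collide for at most a fraction $1/u$ of the pairs $(c,c')$ [5].

*Proof of Lemma 5.* Put $\kappa=(1-1/\rho)^{-x}$, so that $1\le\kappa\le\rho^{x/d}$ by (2). Let $\ell=\lceil3u\rho^p\kappa\rceil\le4u\rho^p\kappa$. Choose $\ell$ independent random subsets of $[u]$, each containing every element independently with probability $1/\rho$.

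For a $p$-set $A$, let $\alpha(A)$ count the chosen sets containing $A$. For an $x$-set $X$, let $\alpha'(X)$ count those disjoint from $X$. Let $\nu$ count the disjoint pairs $(A,X)$ that violate the first statement. Define
$$\Phi=\nu+\sum_A2^{\alpha(A)-\lceil9u\kappa\rceil}+\sum_X2^{\alpha'(X)-\lceil9u\rho^p\rceil}.$$
A fixed pair is counted by $\nu$ with probability $(1-\rho^{-p}\kappa^{-1})^\ell\le e^{-3u}$. Furthermore,
$$\mathbb E\,2^{\alpha(A)}=(1+\rho^{-p})^\ell\le2^{6u\kappa},\qquad\mathbb E\,2^{\alpha'(X)}=(1+\kappa^{-1})^\ell\le2^{6u\rho^p}.$$
Hence $\mathbb E\,\Phi\le3^ue^{-3u}+2\cdot2^u2^{-3u}<1$. Any outcome with $\Phi<1$ has $\nu=0$, $\alpha(A)\le10u\kappa$ for all $A$, and $\alpha'(X)\le10u\rho^p$ for all $X$. It therefore satisfies all three statements.

We find such an outcome by the method of conditional expectations, fixing the $u\ell=2^{O(\sqrt k)}$ membership decisions one at a time. Writing $\nu$ as a sum of indicators, $\Phi$ has $u^{O(w)}$ terms. The conditional expectation of each term is a known constant times a product of $\ell$ explicit rational numbers, one for each random set. It can thus be computed exactly in $2^{O(\sqrt k)}$ time. The total time is $(2k)^{O(\sqrt k)}$. ∎
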